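\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\Left}{\operatorname{Left}}
\newcommand{\Right}{\operatorname{Right}}

\title{Truthful Exact Maximin Shares via Doubly Logarithmic Sharing\\
under Flat Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible goods cannot be shared, no truthful mechanism without payments
guarantees every agent her exact maximin share (MMS). We show that very limited
sharing removes this obstacle. We consider $n$ agents with additive valuations
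and $m\ge n$ goods. Each good may be given to up to $k\le n$ agents, each of
whom loses at most a fraction $C<1$ of its value. Our mechanisms are
deterministic and run in polynomial time.
(1)~Our main result concerns \emph{flat} costs, which depend on whether a good
is shared but not on the number of sharers; cost-free sharing is a special case.
For fixed $C$ and $n\ge 1/(1-C)$, we give a truthful, and even weakly
group-strategyproof, mechanism that guarantees exact MMS with
$k=O(\log\log(4m/n))$.
(2)~For flat costs and every fixed even $k$, the mechanism guarantees a fraction
$\Omega\big((1-C)(\log(2m/n))^{-2/k}\big)$ of the MMS.
(3)~When costs vary with the number of sharers, exact MMS is truthfully
attainable with $k=O(\log\log(4m/n)+\log m/\log n)$, again for fixed $C$ and
$n\ge1/(1-C)$.
(4)~Under equal-share costs, a truthful mechanism guarantees a fraction
$1-O\big(\sqrt{\log(km/n)/k}\big)$ of the MMS.
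(5)~Finally, mechanisms that serve the agents one at a time need $k=n$ or
$k=\Omega(\log(m/n)/\log\log(m/n))$ for exact MMS, so they cannot achieve our
main bound.
\end{abstract}

\section{Introduction}

The \emph{maximin share} (MMS) of an agent is the value she can secure by
splitting the goods into $n$ bundles and keeping the worst one~\cite{Budish}.
Two separate obstacles stand in the way of giving every agent this value. The
first is existence: some instances have no MMS allocation~\cite{KPW}. The second
is incentives: valuations are private, and an allocation that is fair for the
reports need not be fair for the agents who made them.

The second obstacle is by far the more severe. Without incentive constraints, a
constant fraction of the MMS is always attainable~\cite{KPW}. With them, a
deterministic mechanism that allocates all $m$ goods between two agents can
guarantee only a fraction $\Theta(1/m)$~\cite{ABM,ABCM}. Exact MMS remains out
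of reach for every $n\ge2$ even if the mechanism may randomize and discard
goods~\cite{BF}.

Salavcova, \v{C}ern\'y and Biswas~\cite{SCB} address the first obstacle through
\emph{cost-sensitive $k$-sharing}. In their model a good, such as a laboratory
instrument, may have up to $k$ users, and sharing reduces its value to each of
them by a fraction of at most $C$. Their Shared Bag-Filling Algorithm guarantees
a fraction $\min\{1,(1-C)(k-1)\}$ of the MMS. It takes the valuations as given,
however, while a facility manager has to ask the research groups for them. This
brings us to the question of this paper:

\begin{center}
\emph{Can limited sharing make exact maximin shares compatible with
truthfulness,\\ and how much sharing does this take?}
\end{center}

For cost-free copies of goods, Akrami et al.~\cite[Section~1.2]{Akrami} list the
design of such mechanisms as an open problem. Giving everything to everybody is
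a solution with $k=n$, so the task is to make $k$ small. Costs add a further
difficulty. An agent now cares about how many others use her goods, and she may
misreport in order to steer them elsewhere.

We assume additive valuations and $m\ge n$ throughout. Our mechanisms are
deterministic and use no payments. The contributions are the following; see also
Table~\ref{tab:summary}.

\begin{enumerate}
\item In Section~\ref{sec:flat}, we study \emph{flat} costs, for which the loss
on a shared good does not depend on the number of sharers. For fixed $C<1$ and
$n\ge1/(1-C)$, we obtain exact MMS by a weakly group-strategyproof mechanism
with $k=O(\log\log(4m/n))$ (Theorem~\ref{thm:main}). For cost-free sharing,
$40\lceil\log_2\log_2(20m/n)\rceil$ users per good suffice for every $n$. For a
fixed even $k$, the guarantee is a fraction
$\Omega((1-C)(\log(2m/n))^{-2/k})$ of the MMS.

\item In Section~\ref{sec:size}, we let the costs depend arbitrarily on the
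number of sharers. Under the same conditions on $C$ and $n$, exact MMS remains
truthfully attainable with $k=O(\log\log(4m/n)+\log m/\log n)$
(Theorem~\ref{thm:size}). This is still doubly logarithmic when $m$ is
polynomial in $n$. We also show that, as $k/\log(km/n)$ grows, a truthful
mechanism matches the Shared Bag-Filling guarantee up to a factor $1-o(1)$
(Theorem~\ref{thm:equal}). This result covers equal-share costs.

\item In Section~\ref{sec:serial}, we examine the usual route to truthfulness,
which is to serve the agents one at a time. For $k<n$, such mechanisms need
$k=\Omega(\log(m/n)/\log\log(m/n))$ for exact MMS, even when sharing is free
(Proposition~\ref{prop:serial}).
\end{enumerate}

We do not prove that the doubly logarithmic bound is optimal among all truthful
mechanisms.

The main mechanism lets agents compete for bundles from fixed laminar families,
where a request for a smaller bundle displaces a request for a bundle containing
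it. This competition is truthful, and each family adds at most one user to a
good. The difficulty is fairness, because one small bundle blocks every bundle
above it. We construct $O(\log\log m)$ families in which, wherever the held
bundles lie, each of them increases the number of unblocked bundles needed to
cover the goods by only a constant on average.

\section{Related Work}

\paragraph{Sharing and copies.}
For additive valuations, one extra copy of each good suffices for exact
MMS~\cite{BRS,Akrami}. Sharing costs were introduced in~\cite{SCB}. Wong, Luan
and Biswas~\cite{WLB} then showed that exact MMS allocations exist for $k=2$ and
$C\le1/3$, and may fail to exist under equal-share costs when $k\le\sqrt n-1$.
These results do not address incentives. The mechanism of Budish~\cite{Budish}
also exceeds the supply of some goods, but it is strategyproof only in a
large-market sense.

\paragraph{Truthful MMS without sharing.}
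Amanatidis, Birmpas and Markakis~\cite{ABM} give a deterministic truthful
mechanism with guarantee $\Omega(1/(m-n+2))$, which is optimal for two agents
when all goods must be allocated~\cite{ABCM}. Babaioff and Manaker
Morag~\cite{BM} show that truthful, non-bossy and neutral mechanisms are
serial-quota mechanisms. For chores, Aziz, Li and Wu~\cite{ALW} obtain a
logarithmic approximation by serial picking. Randomized mechanisms that are
truthful in expectation achieve a fraction $\Omega(1/\log n)$~\cite{BFM} and
even a constant fraction~\cite{MTW} of the MMS. Babaioff and Frosh~\cite{BF}
show that they cannot exceed $2/3$ for $n=2$ or $9/10$ for $n\ge3$.

\paragraph{Techniques we build on.}
Our allocation procedure is a form of deferred acceptance~\cite{GS}. Its
incentive property belongs to the theory of matching with
contracts~\cite{HM,HK}; see also~\cite{Fleiner} for stable antichains. We
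include a direct proof modeled on the blocking lemma~\cite{GaleSoto}. Our set
families use the prefix and suffix decompositions familiar from range
queries~\cite{Yao,AS}, together with the recursion on depth of van Emde
Boas~\cite{vEB}. A related doubly logarithmic trade-off appears in the tree
emulators of Filtser and Le~\cite{FL}. Here we need an amortized covering bound
in which different families are blocked at different places
(Lemma~\ref{lem:cover}). The exponential potential in Section~\ref{sec:size} and
the nested adversary in Section~\ref{sec:serial} are standard tools of online
load balancing~\cite{AAFPW,ANR}.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m$
indivisible goods. Agent $i$ has a non-negative additive valuation $v_i$. Her
\emph{maximin share} is
\[
  \MMS_i=\max_{(X_1,\dots,X_n)}\ \min_{j}\ v_i(X_j),
\]
where the maximum ranges over the partitions of $M$ into $n$ bundles. We assume
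$m\ge n$, since otherwise all maximin shares are zero. We write $\log$ for the
logarithm to base $2$.

A family of nonempty subsets of $M$ is \emph{laminar} if any two of its members
are disjoint or nested. Such a family has fewer than $2m$ members.

\section{Problem Formulation}

We work in the model of~\cite{SCB}, with a sharing limit $2\le k\le n$.

\begin{definition}
For a tuple $A=(A_1,\dots,A_n)$ of subsets of $M$, let
$N_g(A)=\{i:g\in A_i\}$. The tuple is a \emph{$k$-sharing allocation} if
$1\le|N_g(A)|\le k$ for every good $g$. It is \emph{fully shared} if
$|N_g(A)|=k$ for every $g$. The \emph{utility} of agent $i$ is
\[
  u_i(A)=\sum_{g\in A_i}\big(1-c_{i,g}(|N_g(A)|)\big)\,v_i(g),
\]
where $c_{i,g}(1)=0$ and $0\le c_{i,g}(s)\le C<1$ for all $s\le k$.
\end{definition}

We distinguish three cost models.
\begin{enumerate}
\item \textbf{Size-based costs:} the functions $c_{i,g}$ are otherwise
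unrestricted. This includes the goods-based models of~\cite{SCB} with maximum
cost below one, and it lets agents differ in how much they mind sharing.
\item \textbf{Flat costs:} $c_{i,g}(s)$ is the same for all $s\ge2$. Cost-free
sharing is the case $C=0$. For $k=2$, all size-based costs are flat.
\item \textbf{Equal-share costs:} $c_{i,g}(s)=1-1/s$, so that $C=1-1/k$.
\end{enumerate}

The parameters $n,m,k,C$ are public. The \emph{type} of agent $i$ consists of
her valuation and her costs, and both may be private.

\begin{definition}
A \emph{mechanism} maps each profile of reported types to a $k$-sharing
allocation. It is \emph{truthful} if no agent can strictly increase her utility
by misreporting, whatever the others report. It is \emph{weakly
group-strategyproof} if no nonempty set of agents can misreport so that all of
them strictly gain. It \emph{guarantees $\alpha$-MMS} if
$u_i(A)\ge\alpha\MMS_i$ whenever $i$ reports truthfully. The case $\alpha=1$ is
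\emph{exact MMS}.
\end{definition}

A mechanism for one sharing limit is also a mechanism for every larger limit, so
we may lower $k$ when convenient. Once $k$ is fixed, our mechanisms use a report
only through the additive \emph{net valuation}
\[
  w_i(g)=(1-c_{i,g}(k))\,v_i(g).
\]
We measure net values against $\nu_i=(1-C)\MMS_i$.

\begin{observation}\label{obs:share}
For every agent $i$, we have $\sum_{g\in M}\min\{w_i(g),\nu_i\}\ge n\nu_i$.
Consequently, $w_i(M\setminus E)\ge(n-|E|)\,\nu_i$ for every $E\subseteq M$.
\end{observation}

Indeed, each bundle of an MMS partition has net value at least $\nu_i$, and this
remains true when the value of each good is capped at $\nu_i$. Removing a good
lowers the capped sum by at most $\nu_i$. We use no other property of the
maximin share. Hence our guarantees also hold for the truncated proportional
share~\cite{BEF}, which is the largest $\tau$ with
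$\sum_g\min\{v_i(g),\tau\}\ge n\tau$.

\begin{observation}\label{obs:all}
If $k=n\ge1/(1-C)$, then giving every good to every agent guarantees exact MMS.
This mechanism ignores the reports, so it is weakly group-strategyproof.
\end{observation}

This holds because every agent obtains $w_i(M)\ge n\nu_i\ge\MMS_i$.

\section{Truthful MMS under Flat Costs}\label{sec:flat}

We first describe a procedure that is truthful for any list of laminar families.
We then construct families for which it is also fair.

\subsection{Deferred Acceptance over Laminar Families}

Fix laminar families $\mathcal L_1,\dots,\mathcal L_t$, not necessarily
distinct. An \emph{offer} is a pair $(f,S)$ with $S\in\mathcal L_f$. Agent $i$
ranks the offers by decreasing $w_i(S)$, breaks ties in a fixed order, and ranks
receiving nothing last.

A \emph{claim} is a triple $(i,f,S)$ consisting of an agent, called its owner,
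and an offer. A claim $x=(i,f,S)$ \emph{undercuts} a claim $y=(i',f',S')$,
written $x\prec y$, if
\[
  f=f' \quad\text{and}\quad
  \big(S\subsetneq S',\ \text{ or }\ S=S'\text{ and }i<i'\big).
\]
This is a strict partial order, and we write $x\preceq y$ for ``$x\prec y$ or
$x=y$''. By laminarity, two claims in the same family whose sets intersect are
comparable. Since all sets are nonempty, it follows that
\begin{equation}\label{eq:chain}
  \text{any two claims undercut by a common claim are comparable.}
\end{equation}

\begin{algorithm}[t]
\caption{Laminar Deferred Acceptance}\label{alg:da}
\begin{algorithmic}[1]
\REQUIRE Laminar families $\mathcal L_1,\dots,\mathcal L_t$ and the rankings of
the participating agents
\ENSURE A set $W$ of claims, at most one per agent
\STATE $W\gets\emptyset$
\WHILE{some agent has no claim in $W$ and has not requested every offer}
  \STATE Let $i$ be the first such agent
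  \STATE Agent $i$ requests her best unrequested offer $(f,S)$; let
  $x\gets(i,f,S)$
  \IF{no claim in $W$ undercuts $x$}
    \STATE Remove from $W$ any claim that $x$ undercuts, and add $x$ to $W$
  \ENDIF
\ENDWHILE
\RETURN $W$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:da} stops after at most $2nmt$ requests. An agent's
\emph{outcome} is her claim in the output, and her bundle $A_i$ is the set in
that claim. If she has no claim, then $A_i=\emptyset$. We call an offer $(f,S)$
\emph{free} if the output contains no claim $(i,f,S')$ with $S'\subseteq S$.

\begin{lemma}\label{lem:stable}
Algorithm~\ref{alg:da} has the following properties.
\begin{enumerate}
\item[(a)] After each iteration, $W$ is an antichain, and for every claim $x$
requested so far there is $y\in W$ with $y\preceq x$.
\item[(b)] At the end, each agent has requested exactly the offers that she
ranks at least as high as her outcome.
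\item[(c)] Each good belongs to at most one held set from each family.
\item[(d)] For every participating agent $i$ and every free offer $(f,S)$, we
have $w_i(A_i)\ge w_i(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a claim enters $W$ only if nothing in $W$ undercuts it, and the claims
it undercuts are then removed. Thus $W$ remains an antichain. A new request
either enters $W$ or is undercut by a member of $W$. A member leaves only when
it is replaced by a claim that undercuts it, so the second assertion is
preserved by transitivity.

Part (b) holds because each agent requests offers in the order of her ranking,
and in the end she either holds her last request or has requested everything.
Part (c) holds because $W$ is an antichain. For (d), suppose that
$w_i(S)>w_i(A_i)$. By (b), the claim $(i,f,S)$ was requested. By (a), the output
contains some $y\preceq(i,f,S)$, so the offer is not free.
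\end{proof}

\begin{lemma}\label{lem:gsp}
No nonempty set of agents can change their rankings in Algorithm~\ref{alg:da} so
that each of them obtains an outcome that is strictly higher in her true
ranking.
\end{lemma}

\begin{proof}
Suppose that some set of agents can. Let $W$ be the output of the truthful run
and $W'$ the output after the deviation. Let $P$ be the set of all agents who
strictly prefer their outcome in $W'$ to their outcome in $W$. Then $P$ is
nonempty and contains every deviating agent. Each $j\in P$ holds a claim
$x_j\in W'$. We first show:
\begin{quote}
($*$) If a claim $x$ is requested in the truthful run and $x\prec x_j$ for some
$j\in P$, then the owner of $x$ belongs to $P$.
\end{quote}
Suppose that the owner is not in $P$. She ranks $x$ at least as high as her
outcome in $W$, and hence at least as high as her outcome in $W'$. Her ranking
is the same in both runs, so she also requests $x$ in the second run.
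Lemma~\ref{lem:stable}(a) gives $y\in W'$ with $y\preceq x\prec x_j$. This
contradicts the fact that $W'$ is an antichain, and proves ($*$).

For $j\in P$, the claim $x_j$ is requested in the truthful run and is not in
$W$. Hence some $y_j\in W$ undercuts it. By~\eqref{eq:chain}, no claim undercuts
two members of the antichain $W'$, so the claims $y_j$ are distinct. By ($*$),
their owners lie in $P$. Counting shows that every agent of $P$ holds a claim in
$W$, and that these claims are exactly the $y_j$. In particular, $y_j$ is the
only claim in $W$ that has its owner in $P$ and undercuts $x_j$.

Consider the last request made by an agent of $P$ in the truthful run. It is
that agent's final claim, so it equals $y_j$ for some $j\in P$. Look at the
moment just before this request. Agent $j$ requests $x_j$, and is refused or
displaced, before she requests her own final claim. So at this moment $x_j$ has
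been requested and is not held. By Lemma~\ref{lem:stable}(a), some currently
held claim $y$ undercuts $x_j$, and by ($*$) its owner is in $P$. That agent
makes no further request and holds a claim at the end, so $y\in W$. But
$y\ne y_j$, because $y_j$ has not yet been requested. This contradicts the
uniqueness of $y_j$.
\end{proof}

\subsection{Families That Are Hard to Block}

By Lemma~\ref{lem:stable}(d), every agent does well if a few free offers cover
almost all goods. A single family does not ensure this.

\begin{example}[One tree is not enough]
Place $m=2^d$ goods at the leaves of a complete binary tree, and offer the sets
of goods below its vertices. If one singleton $\{g\}$ is held, then covering
$M\setminus\{g\}$ takes $d$ free offers. Two would suffice if we also offered
all prefixes and all suffixes of the sequence of leaves. However, two further
claims, on the first and the last good, block both of these families entirely.
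\end{example}

We therefore offer prefixes and suffixes at several scales. Fix integers
$b\ge2$, $r\ge0$ and $R\ge1$, put $d=b^{r+1}$, and assume $R\cdot2^d\ge m$. Take
$R$ complete binary trees of height $d$, each ordered from left to right, and
place the goods at distinct leaves. For a vertex $p$, let $|p|$ be its depth and
let $B(p)$ be the set of goods in its subtree.

For $0\le j\le r+1$, a \emph{$j$-vertex} is a vertex whose depth is a multiple
of $b^j$. The \emph{$j$-children} of a non-leaf $j$-vertex $p$ are its
descendants at depth $|p|+b^j$. For a $j$-child $q$ of $p$, let $\Left_j(p,q)$
be the union of the sets $B(q')$ over the $j$-children $q'$ of $p$ strictly to
the left of $q$. Define $\Right_j(p,q)$ symmetrically.

\begin{definition}
A \emph{kit} consists of the following $2r+1$ families, with empty sets deleted.
\begin{itemize}
\item At level $0$, there is one family $\mathcal D$, consisting of all sets
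$B(p)$.
\item At each level $j\in\{1,\dots,r\}$, there are two families. The first
consists of the sets $B(p)$ and $\Left_j(p,q)$, and the second of the sets
$\Right_j(p,q)$. Here $p$ ranges over the non-leaf $j$-vertices and $q$ over the
$j$-children of $p$.
\end{itemize}
\end{definition}

All these families are laminar. This is clear for $\mathcal D$. In a family of
level $j\ge1$, the sets associated with one vertex $p$ form a chain. A set
associated with a proper descendant of $p$ lies within $B(q)$ for one $j$-child
$q$ of $p$, and each set associated with $p$ either contains $B(q)$ or is
disjoint from it. Sets associated with unrelated vertices are disjoint.

The next lemma is the core of the analysis. Its bound does not depend on the
number of levels.

\begin{lemma}[Covering]\label{lem:cover}
Let $Z_0,\dots,Z_r\subseteq M$ and $z=\sum_j|Z_j|$. Call a set \emph{clear} if,
for some $j$, it belongs to a family of level $j$ and is disjoint from $Z_j$.
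Then $M$ is the union of at most $R+4bz$ sets, each of which is clear or a
singleton.
\end{lemma}

\begin{proof}
For a non-leaf $j$-vertex $p$ and a set $Z\subseteq M$, let $\deg_j(p,Z)$ be the
number of $j$-children $q$ of $p$ for which $B(q)$ meets $Z$. The $j$-vertices
$p$ with $B(p)\cap Z\neq\emptyset$ form a forest with $|Z|$ leaves under the
$j$-child relation. Therefore
\begin{equation}\label{eq:branch}
  \sum_{p}\max\{0,\deg_j(p,Z)-1\}\le|Z|,
\end{equation}
where $p$ ranges over the non-leaf $j$-vertices. For $j\le r$, call such a
vertex \emph{$j$-split} if $\deg_j(p,Z_j)\ge2$. By~\eqref{eq:branch}, at most
$|Z_j|$ vertices are $j$-split.

\emph{Construction.} We visit each root, and handle a visited vertex $p$ as
follows.
\begin{enumerate}
\item If $p$ is a leaf, output $B(p)$ and \emph{stop}.
\item Otherwise, suppose that $p$ is $j$-split for every $j\le r$ for which it
is a $j$-vertex. Then \emph{fork}: visit both children of $p$.
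\item Otherwise, let $j\le r$ be the largest index such that $p$ is a $j$-vertex
and is not $j$-split.
\begin{enumerate}
\item If $B(p)\cap Z_j=\emptyset$, output $B(p)$ and \emph{stop}.
\item If not, let $q$ be the unique $j$-child of $p$ with
$B(q)\cap Z_j\neq\emptyset$. Make a \emph{$j$-jump}: output $\Left_j(p,q)$ and
$\Right_j(p,q)$, and visit $q$.
\end{enumerate}
\end{enumerate}
By induction from the leaves, the sets output at or below a visited vertex $p$
cover $B(p)$. Each nonempty output is clear or a singleton. For a $0$-jump, this
is because one output is empty and the other is $B(q')$ for the sibling $q'$
of~$q$.

\emph{Counting stops.} Forks occur only at $0$-split vertices. The number of
stops is $R$ plus the number of forks, which is at most $R+|Z_0|$.

\emph{Counting jumps.} Fix $j\le r$. Assign a $j$-jump at $p$ to the deepest
$(j+1)$-vertex $\bar p$ on the path from the root to $p$, where $\bar p=p$ is
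allowed. The $j$-jumps assigned to a given $\bar p$ start at one of the $b$
depths
\[
  |\bar p|,\quad|\bar p|+b^j,\quad\dots,\quad|\bar p|+(b-1)b^j.
\]
Each starts above a $(j+1)$-child $q$ of $\bar p$ for which $B(q)$ meets $Z_j$,
and distinct vertices of the same depth have no common descendant. Hence at most
$b\cdot\deg_{j+1}(\bar p,Z_j)$ of the $j$-jumps are assigned to $\bar p$.

If $j=r$, then $\bar p$ is a root and its $(r+1)$-children are leaves. So there
are at most $b|Z_r|$ jumps of level $r$.

Now let $j<r$. We claim that $\bar p$ is $(j+1)$-split whenever a $j$-jump at
some $p$ is assigned to it. If $\bar p=p$, this follows from the maximality of
$j$ in Step~3. Otherwise, the sequence of visited vertices from the root to $p$
contains a move from a vertex $a$ to a vertex $a'$ with
\[
  |a|\le|\bar p|<|a'|\le|p|<|\bar p|+b^{j+1}.
\]
Then $a'$ is not a $(j+1)$-vertex. So the move is a $j'$-jump with $j'\le j$, or
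it is a fork, in which case we put $j'=0$. The depths $|a|$ and $|a'|$ are
consecutive multiples of $b^{j'}$, and $|\bar p|$ is also a multiple of
$b^{j'}$. Hence $a=\bar p$. Thus the procedure forks or makes a jump of level at
most $j$ at the $(j+1)$-vertex $\bar p$. This happens only if $\bar p$ is
$(j+1)$-split, which proves the claim.

There are at most $|Z_{j+1}|$ vertices that are $(j+1)$-split. By the claim
and~\eqref{eq:branch}, the number of $j$-jumps is at most
\[
  b\sum_{\bar p\ (j+1)\text{-split}}\deg_{j+1}(\bar p,Z_j)
  \le b\big(|Z_{j+1}|+|Z_j|\big).
\]
Summing over all levels gives at most $2bz-b|Z_0|$ jumps. A jump outputs two
sets and a stop outputs one. The total is at most
$R+|Z_0|+4bz-2b|Z_0|\le R+4bz$.
\end{proof}

\subsection{Exact MMS via Doubly Logarithmic Sharing}

We use $\kappa$ copies of the kit, so that one copy carries few claims. We also
add the laminar family $\mathcal S=\{\{g\}:g\in M\}$, which limits the number of
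goods that lie in no free offer.

\begin{proposition}\label{prop:value}
Let $b\ge2$, $r\ge0$ and $1\le\kappa\le n$ be integers with
$b^{r+1}\ge\log(\kappa m/n)$, and let $R=\lceil n/\kappa\rceil$. Run
Algorithm~\ref{alg:da} for any subset of the agents, on $\kappa$ copies of the
kit together with $\mathcal S$. Then each good belongs to at most
$\kappa(2r+1)+1$ bundles, and each participating agent $i$ obtains
\[
  w_i(A_i)\ge\frac{\kappa}{10b}\,\nu_i.
\]
\end{proposition}

\begin{proof}
The kit is well defined, since $R\cdot2^d\ge(n/\kappa)(\kappa m/n)=m$. The first
assertion is Lemma~\ref{lem:stable}(c).

Choose a copy of the kit that carries at most $n/\kappa$ claims of the output.
For each of these claims, choose one good from its set and put it into $Z_j$,
where $j$ is the level of the claim's family. Then $z\le n/\kappa$. Every clear
set is the set of a free offer, because each set held at level $j$ of this copy
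meets $Z_j$.

Let $E$ consist of the goods $g$ such that $\{g\}$ is held both in $\mathcal S$
and in this copy of $\mathcal D$. Each such good accounts for two agents, so
$|E|\le n/2$. For $g\notin E$, the singleton $\{g\}$ is free in at least one of
these two families. By Lemma~\ref{lem:cover}, the set $M\setminus E$ is
therefore covered by at most
\[
  R+4bz\le(2+4b)\frac n\kappa\le\frac{5bn}{\kappa}
\]
free offers. Observation~\ref{obs:share} gives
$w_i(M\setminus E)\ge n\nu_i/2$. So one of these offers has net value at least
$\kappa\nu_i/(10b)$ for agent $i$, and Lemma~\ref{lem:stable}(d) completes the
proof.
\end{proof}

It remains to allocate the unclaimed goods, and to prevent an agent from gaining
by arranging to be the only user of a good. One extra agent resolves both
issues. The \emph{Shared Laminar Mechanism} makes agent $n$ the \emph{host} and
all other agents \emph{guests}, and runs in two phases.
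\begin{description}
\item[Phase 1.] The guests obtain their bundles as in
Proposition~\ref{prop:value}.
\item[Phase 2.] The host receives every good that is held by fewer than $k$
guests.
\end{description}

\begin{proposition}\label{prop:mechanism}
Suppose that costs are flat, $b^{r+1}\ge\log(\kappa m/n)$, and
$\kappa(2r+1)+1\le k\le n$. Then the Shared Laminar Mechanism is weakly
group-strategyproof and guarantees $\frac{(1-C)\kappa}{10b}$-MMS. Its running
time is polynomial in the input size and $b^{r+1}$.
\end{proposition}

\begin{proof}
At most $k$ guests hold any good, so the output is a $k$-sharing allocation. A
good held by a guest is either shared with the host or held by $k\ge2$ guests.
Since costs are flat, every guest has $u_i(A)=w_i(A_i)$ at every profile of
reports. Proposition~\ref{prop:value} gives the guarantee for the guests.

Suppose that the host misses some good. That good is held by $k$ guests, at most
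one of whom holds a claim in $\mathcal S$. So at most $(n-1)-(k-1)=n-k$ claims
are held in $\mathcal S$. There are at most $k$ families, so every good that the
host misses is held in all of them, including $\mathcal S$. Thus, in all cases,
she misses at most $n-k$ goods. By Observation~\ref{obs:share},
$u_n(A)\ge w_n(A_n)\ge k\nu_n\ge\kappa\nu_n$.

The host's report is never used. If all members of a coalition strictly gained,
then the coalition would contain a guest, and its guests could obtain the same
result on their own. Each of them would obtain a strictly higher-ranked outcome,
contradicting Lemma~\ref{lem:gsp}.

Finally, the kit can be built from the at most $m(d+1)$ vertices $p$ with
$B(p)\ne\emptyset$, and Algorithm~\ref{alg:da} makes at most $2nmk$ requests.
\end{proof}

Choosing the parameters gives our main result.

\begin{theorem}\label{thm:main}
Suppose that valuations are additive and costs are flat.
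\begin{enumerate}
\item[(a)] Let $n\ge1/(1-C)$, and put
\[
  \kappa=\Big\lceil\frac{20}{1-C}\Big\rceil,\qquad
  k_0=2\kappa\Big\lceil\log\log\frac{\kappa m}{n}\Big\rceil .
\]
If $k\ge\min\{n,k_0\}$, then a deterministic, polynomial-time, weakly
group-strategyproof mechanism guarantees exact MMS.
\item[(b)] For every fixed even $k$ and all $n\ge k$, such a mechanism
guarantees $\alpha$-MMS with
\[
  \alpha=\frac{1-C}{30\,(\log(2m/n))^{2/k}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $n\le k_0$, then $k=n$ and Observation~\ref{obs:all} applies. Otherwise
$k\ge k_0$. Apply Proposition~\ref{prop:mechanism} with $b=2$ and
$r+1=\lceil\log\log(\kappa m/n)\rceil$. Then $\kappa(2r+1)+1\le k_0$ and
$\log(\kappa m/n)\le b^{r+1}\le2\log m$. The guarantee is $(1-C)\kappa/20\ge1$.

(b) Apply Proposition~\ref{prop:mechanism} with $\kappa=1$, $r=k/2-1$ and
$b=\lceil(\log(2m/n))^{2/k}\rceil+1$. Then
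$2\le b\le3(\log(2m/n))^{2/k}$. Moreover, $b^{r+1}\ge\log(m/n)$, and
$b^{r+1}=O(\log m)$ for fixed $k$.
\end{proof}

\section{Truthful MMS under Size-Based Costs}\label{sec:size}

When costs vary with the number of sharers, a guest is affected by how many
other guests use her goods. We remove this effect by making the allocation fully
shared at every profile of reports, so that $u_i(A)=w_i(A_i)$ for every agent.
This requires $k$ hosts to fill the vacant places. A host may now miss many
goods, so we first give her a way to protect the ones she values.

\subsection{Balanced Bag Picking}

Fix an integer $1\le h\le n$. In \emph{Balanced Bag Picking}, agents take one
turn each and pick one of $n$ bags. The \emph{load} $\ell(g)$ is the number of
bags picked so far that contain $g$. The bags are formed anew at each turn.
Sort the goods by non-increasing load, with fixed tie-breaking, and list each
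good $h$ times in a row. Delete the first $n-1$ entries, and deal the remaining
entries cyclically into $n$ bags. Since $h\le n$, no bag receives a good twice.

\begin{lemma}\label{lem:bags}
At every turn and for every agent $i$, some bag has net value at least
$(h-1)\nu_i$. After $K$ turns, whichever bags were picked, every good satisfies
\begin{equation}\label{eq:load}
  \ell(g)\le1+\frac{\ln(hm/n)+K\ln\big(1+(\lambda-1)h/n\big)}{\ln\lambda}
  \qquad\text{for all }\lambda>1 .
\end{equation}
\end{lemma}

\begin{proof}
Cap the net value of each good at $\nu_i$. By Observation~\ref{obs:share}, the
list has total capped value at least $hn\nu_i$. The deleted entries account for
at most $n\nu_i$. So one of the $n$ bags has value at least $(h-1)\nu_i$.

For the second assertion, give $g$ the weight $\lambda^{\ell(g)}$, and let
$\Phi$ be the total weight of $M$. Initially $\Phi=m$. An entry at position
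$x\ge n$ of the list weighs at most the average of the entries at positions
$x-n+1,\dots,x$. For the entries of one bag these windows are disjoint, so each
bag weighs at most $h\Phi/n$. Hence a turn multiplies $\Phi$ by at most
$1+(\lambda-1)h/n$. If the final load $\ell(g)$ is positive, then $g$ had weight
$\lambda^{\ell(g)-1}$ when it was last picked. Therefore
\[
  \lambda^{\ell(g)-1}\le\frac{hm}{n}\big(1+(\lambda-1)h/n\big)^K,
\]
which is~\eqref{eq:load}. If $\ell(g)=0$, the bound holds because $m\ge n$.
\end{proof}

\subsection{Exact and Approximate MMS via Full Sharing}

Let the last $k$ agents be hosts and the others guests. Suppose that the guests'
bundles have been fixed without using the hosts' reports, and that $e_0(g)$
guests hold the good $g$. The \emph{filling phase} keeps a counter $e(g)$,
initially $e_0(g)$, and lets the hosts take their turns in Balanced Bag Picking.
A host who picks a bag $X$ receives
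\[
  X\cup\{g:e(g)=0\},
\]
after which the counter of every good she did not receive decreases by one. The
mechanism picks for her a bag that maximizes her reported net value for the
resulting bundle.

\begin{lemma}\label{lem:fill}
Suppose that, at every profile of reports, each good $g$ lies in at most
$k-e_0(g)$ of the bags picked by hosts. Then the final allocation is always
fully shared. No host can gain by misreporting, and a truthful host $i$ obtains
utility at least $(h-1)\nu_i$.
\end{lemma}

\begin{proof}
At least $e_0(g)$ hosts pick a bag without $g$, and $g$ is withheld from exactly
the first $e_0(g)$ of them. So $g$ goes to $e_0(g)$ guests and $k-e_0(g)$ hosts.
It follows that $u_i(A)=w_i(A_i)$ at every profile. The bags and counters at a
host's turn do not depend on her report, so reporting truthfully gives her the
best bundle she can obtain. Each of her options contains the corresponding bag,
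and the guarantee follows from Lemma~\ref{lem:bags}.
\end{proof}

Serving the guests by Algorithm~\ref{alg:da} now yields exact MMS.

\begin{theorem}\label{thm:size}
Suppose that valuations are additive, costs are size-based, and $n\ge1/(1-C)$.
With $\kappa$ and $k_0$ as in Theorem~\ref{thm:main}(a), put
\[
  k_1=2k_0+\Big\lceil\frac{2\log m}{\log\max\{4,n/\kappa\}}\Big\rceil .
\]
If $k\ge\min\{n,k_1\}$, then a deterministic, polynomial-time, truthful
mechanism guarantees exact MMS. For fixed $C$, we have
$k_1=O(\log\log(4m/n)+\log m/\log n)$.
\end{theorem}

\begin{proof}
If $n\le k_1$, then Observation~\ref{obs:all} applies. Otherwise we may assume
$k=k_1<n$, and in particular $n\ge4\kappa$. Serve the guests as in
Proposition~\ref{prop:value}, with $b=2$ and
$r+1=\lceil\log\log(\kappa m/n)\rceil$. Then $e_0(g)\le k_0$ for every good.
Run the filling phase with $h=\kappa$, starting from zero loads.

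Apply~\eqref{eq:load} with $K=k$ and $\lambda=n/\kappa\ge4$. Since
$1+(\lambda-1)h/n\le2$, we obtain
\[
  \ell(g)\le1+\frac{\log(m/\lambda)+k}{\log\lambda}
  \le\frac{\log m}{\log\lambda}+\frac k2\le k-k_0 .
\]
So Lemma~\ref{lem:fill} applies. The hosts cannot gain by misreporting, and each
obtains at least $(\kappa-1)\nu_i\ge\MMS_i$. The allocation is always fully
shared, so every guest has $u_i(A)=w_i(A_i)$. By Lemma~\ref{lem:gsp}, the guests
cannot gain either. By Proposition~\ref{prop:value}, each obtains at least
$\kappa\nu_i/20\ge\MMS_i$.
\end{proof}

Under equal-share costs, $C$ grows with $k$, and exact MMS allocations need not
exist at all when $k\le\sqrt n-1$~\cite{WLB}. Here we compare with the factor
$(1-C)(k-1)$ of Shared Bag-Filling. Serving the guests by Balanced Bag Picking
nearly attains it.

\begin{theorem}\label{thm:equal}
Suppose that valuations are additive and costs are size-based. Let
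$2\le k\le n$ and $\Lambda=\ln(km/n)$. A deterministic, polynomial-time,
truthful mechanism guarantees $\alpha$-MMS with
\[
  \alpha=(1-C)\Big(k-\sqrt{2k\Lambda}-\frac\Lambda2-3\Big).
\]
Under equal-share costs, this gives a fraction
$1-O\big(\sqrt{\log(km/n)/k}\big)$ of the MMS.
\end{theorem}

\begin{proof}
Put $h=\lfloor k-1-\sqrt{2k\Lambda}-\Lambda/2\rfloor$. If $h<1$, then $\alpha<0$
and any fixed allocation will do. Otherwise, let all $n$ agents take part in one
run of Balanced Bag Picking. The guests go first, and each keeps a bag of
largest reported net value. The last $k$ turns form the filling phase.

Let $\varepsilon=\sqrt{2\Lambda/k}$, and apply~\eqref{eq:load} with $K=n$ and
$\lambda=1+\varepsilon$. Using $1/\ln(1+\varepsilon)\le1/\varepsilon+1/2$, we
get
\[
  \ell(g)\le1+(\Lambda+\varepsilon h)\Big(\frac1\varepsilon+\frac12\Big)
  \le1+h+\sqrt{2k\Lambda}+\frac\Lambda2\le k .
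\]
This load counts the bags of both guests and hosts, so Lemma~\ref{lem:fill}
applies. A guest's utility is the net value of her bag, and the bags offered to
her do not depend on her report. Hence the mechanism is truthful. Every agent
obtains at least $(h-1)\nu_i\ge\alpha\MMS_i$.

For equal-share costs, substitute $1-C=1/k$. The stated estimate follows when
$\Lambda\le k$, and it is trivial otherwise.
\end{proof}

\begin{table}[t]
\centering
\caption{Deterministic truthful guarantees for additive valuations and
$m\ge n$. In the first three rows $C$ is fixed, and the exact guarantees assume
$n\ge1/(1-C)$.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\hline
Costs & Sharing limit $k$ & Fraction of MMS & Theorem\\
\hline
flat & $O(\log\log(4m/n))$ & $1$ & \ref{thm:main}(a)\\
flat & fixed and even, $k\le n$ & $\Omega((\log(2m/n))^{-2/k})$ &
\ref{thm:main}(b)\\
size-based & $O(\log\log(4m/n)+\log m/\log n)$ & $1$ & \ref{thm:size}\\
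equal-share & $2\le k\le n$ & $1-O(\sqrt{\log(km/n)/k})$ & \ref{thm:equal}\\
\hline
\end{tabular}
\end{table}

\section{Limits of Serial Mechanisms}\label{sec:serial}

Call a mechanism \emph{serial} if it calls the agents one at a time and fixes
each bundle when its recipient is called. The bundle may depend on her report
and on all earlier reports, and so may the choice of the next agent.
Serial-quota mechanisms are of this kind, as is the mechanism of
Theorem~\ref{thm:equal}. We show that no serial mechanism, truthful or not,
achieves the bound of Theorem~\ref{thm:main}(a).

\begin{proposition}\label{prop:serial}
Let $k<n$ and $0<\beta\le k$. If a serial mechanism always outputs a $k$-sharing
allocation with $v_i(A_i)\ge\beta\MMS_i$ for every $i$, then
$m<n\,(8k/\beta)^k$.
\end{proposition}

\begin{proof}
Put $\theta=\beta/(8k)\le1/8$, and suppose that $m\ge n\theta^{-k}$. Let
$a=\lceil n/k\rceil-1$, so that $a\ge n/(2k)$ and $ak<n$. We assign valuations
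as the agents are called, in $k$ phases of $a$ agents each.

Let $M_0=M$. An agent in phase $j$ has value $1$ for each good of $M_{j-1}$ that
nobody has yet received in this phase, and value $0$ for all other goods. Let
$M_j$ be the set of goods of $M_{j-1}$ received during phase $j$.

We show by induction that $|M_j|\ge\theta|M_{j-1}|$. The induction hypothesis
gives $|M_{j-1}|\ge n/\theta\ge8n$. If $|M_j|\ge|M_{j-1}|/2$, we are done.
Otherwise each agent of the phase values at least $|M_{j-1}|/2\ge n$ goods, so
her maximin share is at least $|M_{j-1}|/(4n)$. She therefore adds at least
$\beta|M_{j-1}|/(4n)$ goods to $M_j$. Summing over the $a$ agents gives
$|M_j|\ge\theta|M_{j-1}|$.

Thus $|M_k|\ge n$, and every good of $M_k$ already has $k$ users. Let the next
agent have value $1$ for each good of $M_k$ and $0$ for the others. Her maximin
share is positive, but she receives value zero. This is a contradiction.
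\end{proof}

Since $u_i(A)\le v_i(A_i)$, exact MMS in any of our cost models implies the
hypothesis with $\beta=1$. So a serial mechanism with $k<n$ needs
\[
  k\ge(1-o(1))\,\frac{\ln(m/n)}{\ln\ln(m/n)}\qquad\text{as }m/n\to\infty .
\]
For cost-free sharing this bound is tight. To see this, run the mechanism of
Theorem~\ref{thm:equal} with $h=2$, and apply~\eqref{eq:load} with $K=n$ and
$\lambda=L/\ln L$, where $L=\ln(2m/n)$.

We have not optimized the constants in Theorem~\ref{thm:main}, and for moderate
$m/n$ this serial mechanism needs less sharing. For example, $h=2$ and
$\lambda=5$ show that $k=10$ suffices for truthful exact MMS under cost-free
sharing whenever $n\ge10$ and $m\le1000n$.

\section{Conclusion}

Limited sharing was proposed as a remedy for the non-existence of MMS
allocations. We have shown that it also resolves their conflict with incentives.
For additive valuations, flat costs bounded by a constant $C<1$, and
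$n\ge1/(1-C)$, a doubly logarithmic number of users per good suffices to give
every agent her full maximin share, without payments or randomization.

The main open question is whether a constant sharing limit suffices. Some
sharing is necessary~\cite{BF}, but our lower bound applies only to serial
mechanisms, and we cannot rule out a truthful exact MMS mechanism with cost-free
$2$-sharing. It is also open whether the term $\log m/\log n$ in
Theorem~\ref{thm:size} is needed. Finally, our mechanisms do not cover costs
that depend on who the other sharers are, since fixing the number of users then
no longer fixes an agent's utility.

\begin{thebibliography}{99}
\small

\bibitem{Akrami} H.~Akrami, S.~Barman, A.~Eden, M.~Feldman, A.~Fiat,
Y.~Gal-Tzur, S.~Rammohan, and A.~Sethia. Fair division via resource
augmentation. arXiv:2502.09377, version of February 2026.

\bibitem{AS} N.~Alon and B.~Schieber. Optimal preprocessing for answering
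on-line product queries. Technical report, Tel Aviv University, 1987.

\bibitem{ABCM} G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis.
Truthful allocation mechanisms without payments: Characterization and
implications on fairness. In \emph{EC}, 2017.

\bibitem{ABM} G.~Amanatidis, G.~Birmpas, and E.~Markakis. On truthful mechanisms
for maximin share allocations. In \emph{IJCAI}, 2016.

\bibitem{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts. On-line
routing of virtual circuits with applications to load balancing and machine
scheduling. \emph{Journal of the ACM}, 44(3), 1997.

\bibitem{ANR} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line
assignments. \emph{Journal of Algorithms}, 18(2), 1995.

\bibitem{ALW} H.~Aziz, B.~Li, and X.~Wu. Approximate and strategyproof maximin
share allocation of chores with ordinal preferences. arXiv:2012.13884, 2020.

\bibitem{BEF} M.~Babaioff, T.~Ezra, and U.~Feige. On best-of-both-worlds
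fair-share allocations. In \emph{WINE}, 2022.

\bibitem{BFM} M.~Babaioff, U.~Feige, and N.~Manaker Morag.
Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211,
2026.

\bibitem{BF} M.~Babaioff and G.~Frosh. On the limitations of truthful maximin
share approximation. arXiv:2611.41740, 2026.

\bibitem{BM} M.~Babaioff and N.~Manaker Morag. On truthful mechanisms without
Pareto-efficiency: Characterizations and fairness. In \emph{EC}, 2025.

\bibitem{BRS} S.~Barman, S.~Rammohan, and A.~Sethia. Exact maximin share
fairness via adjusted supply. arXiv:2502.03789, 2025.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate
competitive equilibrium from equal incomes. \emph{Journal of Political Economy},
119(6), 2011.

\bibitem{FL} A.~Filtser and H.~Le. Low treewidth embeddings of planar and
minor-free metrics. In \emph{FOCS}, 2022.

\bibitem{Fleiner} T.~Fleiner. A fixed-point approach to stable matchings and
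some applications. \emph{Mathematics of Operations Research}, 28(1), 2003.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of
marriage. \emph{American Mathematical Monthly}, 69(1), 1962.

\bibitem{GaleSoto} D.~Gale and M.~Sotomayor. Some remarks on the stable matching
problem. \emph{Discrete Applied Mathematics}, 11(3), 1985.

\bibitem{HK} J.~W. Hatfield and F.~Kojima. Group incentive compatibility for
matching with contracts. \emph{Games and Economic Behavior}, 67(2), 2009.

\bibitem{HM} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts.
\emph{American Economic Review}, 95(4), 2005.

\bibitem{KPW} D.~Kurokawa, A.~D. Procaccia, and J.~Wang. Fair enough:
Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 65(2), 2018.

\bibitem{MTW} M.~Ma, B.~Tao, and F.~Wang. Truthful-in-expectation mechanism with
constant maximin-share guarantee. arXiv:2609.35670, 2026.

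\bibitem{SCB} H.~Salavcova, M.~\v{C}ern\'y, and A.~Biswas. Maximin share
guarantees via limited cost-sensitive sharing. In \emph{AAMAS}, 2026.
arXiv:2602.20541.

\bibitem{vEB} P.~van Emde Boas. Preserving order in a forest in less than
logarithmic time. In \emph{FOCS}, 1975.

\bibitem{WLB} K.~J. Wong, R.~Luan, and A.~Biswas. Possibilities and barriers in
restoring maximin share fairness through cost-sensitive sharing.
arXiv:2612.40088.

\bibitem{Yao} A.~C. Yao. Space-time tradeoff for answering range queries. In
\emph{STOC}, 1982.

\end{thebibliography}

\end{document}
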